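# Implicit Collusion and the Limits of Rationalizable Inference from Partisan Opinions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unpaid respondents who want a poll to favor their own opinion form two camps, with identical interests inside each camp. This paper shows that implementation in interim correlated rationalizable strategies forces the principal to treat each camp as organized, although nobody communicates. On any finite type space without redundant types, a test statistic is virtually implementable by finite mechanisms exactly when it can be extended to all reports so that neither camp gains from a *whip*. A whip sees every type and orders joint misreports, but no single order may reveal anything to its recipient.

The characterization gives a sharp limit on accuracy when respondents care only about the verdict. Suppose that the two states are equally likely and that opinions have a known odds ratio $\rho>1$. The crowd's bias in log-odds lies in $[-H,H]$ and is common knowledge among respondents, but unknown to the principal. As first the population and then $H$ grows, the best accuracy a finite mechanism can guarantee is $\frac12+\frac{1+\ln(1+\rho)+o(1)}{2H}$. Counting votes gives only $\frac12\ln\rho$ in place of $1+\ln(1+\rho)$.

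## 1 Introduction

Experts who are asked whether a policy worked usually care which answer the survey reports. Those who say yes all want the same thing, and those who say no all want its opposite. A survey designer with money can reward one respondent without affecting another. A designer who controls only the conclusion cannot, because a penalty on one respondent falls equally on everyone who agrees with her.

Riley (n.d.) studies inference in this setting. Respondents report an opinion and a prediction of the share holding each opinion, and each wants a test statistic to move her way. He gives a representation of the continuous, neutral and anonymous statistics of these reports that are implementable in interim rationalizable strategies, and optimizes over these *net score statistics* numerically. His incentive constraints concern one respondent at a time.

The two camps raise a further question. If the principal may ask anything at all, what does the common interest of like-minded respondents cost her?

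Theorem 1 answers this for finite mechanisms on finite, nonredundant type spaces, with no common prior. The principal must guard against one specific kind of collusion, which is stronger than any agreement a camp could make before the poll. For virtual implementation, she need guard against nothing else. Theorem 2 shows that, under a common prior, she gains nothing by tolerating several rationalizable outcomes. Optimizing over all finite mechanisms is then a linear program.

Theorem 3 solves the design problem asymptotically for a large crowd whose members care only about the verdict and commonly know a bias that the principal does not. With equally likely states and known signal strength, the optimal advantage over a coin toss is inversely proportional to the range of possible biases, and the constant is determined exactly. This advantage persists as opinions become almost uninformative, while that of vote counting and of net score statistics vanishes. Theorem 4 shows that the asymptotic gain over vote counting disappears if the prior is also unknown to the principal.

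### 1.1 Related Literature

**Inference from Biased Crowds.** Prelec (2004) elicits opinions and predictions with payments, and Prelec et al. (2017) use such reports to correct a mistaken majority. The preferences and solution concept used here come from Riley (n.d.). Schoenebeck and Tao (2021) and Deng et al. (2024) study voting without payments when preferences depend on the state. They impose resistance to coalitions through strong equilibrium. Here it is a consequence of individual reasoning.

**Virtual Implementation.** Abreu and Matsushima (1992a,b) show that incentive compatibility and a measurability condition suffice for virtual implementation by finite mechanisms, provided agents can be given small individual punishments. Bergemann and Morris (2009) give a belief-free counterpart. Individual punishments are unavailable here, and incentive compatibility is no longer enough. The construction below borrows two devices from Abreu and Matsushima: a lightly weighted questionnaire, and repeated reports with special treatment of the first lie. The new step is to cancel the effect of the first false round so that correcting one's own lie never hurts by exposing an ally's.

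**Belief Invariance.** Advice that leaves its recipient's beliefs unchanged is studied by Forges (2006) and Liu (2015), who relates it to the interim correlated rationalizability of Dekel et al. (2007). Auletta et al. (2016) connect it with no-signalling correlations in physics. That literature uses belief invariance to describe play in a given game. Here it describes the coalitional deviations that decide whether a suitable game exists.

## 2 Design Setting

There are $n$ agents. Agent $i$ has a type $t_i$ in a finite set $T_i$, and $T=\prod_iT_i$. A type specifies an opinion, $a$ or $b$, and a belief $\pi_i(\cdot\mid t_i)$ on $T_{-i}$. Its *sign* $s(t_i)$ is $1$ for opinion $a$ and $-1$ for opinion $b$. The agents of one sign at a profile $t$ form a *camp*. Let $T^*$ be the set of profiles $t$ with $\pi_i(t_{-i}\mid t_i)>0$ for some $i$.

A *finite mechanism* consists of finite message sets $M_i$ and an outcome function $g:\prod_iM_i\to[-1,1]$. Type $t_i$ maximizes the expectation of $s(t_i)g$. There are no payments.

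**Definition 1 (Interim Rationalizability).** *A conjecture of $t_i$ is a distribution on $(t_{-i},m_{-i})$ with marginal $\pi_i(\cdot\mid t_i)$. For each type, repeatedly delete the messages that are not best responses to any conjecture under which the other types send surviving messages. The remaining set is $R_i(t_i)$.*

As in Riley's paper, conjectures may be correlated. Induction on the rounds of deletion gives the usual **best-response principle**. Suppose each type is assigned a set of messages, each a best response to a conjecture supported on the assigned sets. Then all these messages are rationalizable.

**Definition 2 (Implementation).** *A statistic $S:T^*\to[-1,1]$ is virtually implementable if, for every $\delta>0$, some finite mechanism satisfies $|g(m)-S(t)|\le\delta$ for all $t\in T^*$ and $m\in\prod_iR_i(t_i)$. It is exactly implementable if this is possible with $\delta=0$.*

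**Definition 3 (Nonredundancy).** *Let $\psi_i^0(t_i)=s(t_i)$, and let $\psi_i^h(t_i)$ be the belief of $t_i$ about $(\psi_j^0,\dots,\psi_j^{h-1})_{j\ne i}$. The type space is nonredundant if distinct types of an agent differ in some $\psi_i^h$.*

## 3 Whip-Proof Test Statistics

An *$s$-lie* at $t$ is a profile $z\in T$, $z\ne t$, that differs from $t$ only within the camp of sign $s$. Imagine a coordinator who sees $t$ and privately orders some members of one camp to misreport. The only restriction is that an agent who receives an order learns nothing from it about the other types.

**Definition 4 (Whip).** *A whip for camp $s$ assigns weights $\mu(t,z)\ge0$ to the pairs in which $z$ is an $s$-lie at $t$. For every $i$, every $t_i$ of sign $s$ and every $z_i\ne t_i$, there must be a number $\lambda_i(t_i,z_i)$ with*

$$\sum_{z_{-i}}\mu(t,z)=\lambda_i(t_i,z_i)\,\pi_i(t_{-i}\mid t_i)\quad\text{for all }t_{-i}.\tag{1}$$

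*Its gain against $S:T\to[-1,1]$ is $s\sum_{t,z}\mu(t,z)[S(z)-S(t)]$. The statistic is whip-proof if no whip has positive gain.*

Whips that address a single agent give the usual incentive constraints. Under a common prior, any advance agreement on how each member should misreport her own type is also a whip. General whips can do more, because the correlation between orders may depend on the whole profile.

**Theorem 1.** *On a finite nonredundant type space, the following are equivalent for $S:T^*\to[-1,1]$.*

1. *$S$ is virtually implementable.*
2. *$S$ has a whip-proof extension $T\to[-1,1]$.*
3. *$S$ has an extension $T\to[-1,1]$ admitting credits $y_i(z_i,t)\in\mathbb R$, with $y_i(t_i,t)=0$, such that*

$$\sum_{t_{-i}}\pi_i(t_{-i}\mid t_i)\,y_i(z_i,t)=0\quad\text{for all }i,t_i,z_i,\tag{2}$$

$$s[S(z)-S(t)]\le\sum_iy_i(z_i,t)\quad\text{for every }s\text{-lie }z\text{ at }t.\tag{3}$$

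*If some extension takes values in $(-1,1)$ and gives every nonzero whip a negative gain, then $S$ is exactly implementable.*

The third condition bounds the profit from any joint lie by a sum of individual bets, each fair in the eyes of its holder.

A principal might accept several rationalizable outcomes, provided all are accurate. With a common prior, this freedom does not help.

**Theorem 2.** *Suppose the beliefs on a finite type space come from a common prior under which every type has positive probability. For every finite mechanism there is a whip-proof $S:T\to[-1,1]$ such that, at each $t\in T^*$, $S(t)$ lies between the smallest and largest rationalizable outcomes.*

On nonredundant spaces with a common prior, the supremum of guaranteed accuracy over all finite mechanisms is therefore the value of a linear program with constraints (2), (3) and $|S|\le1$.

## 4 Accuracy under Unknown Bias

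Now let the principal announce $A$ with probability $(1+g)/2$ and $B$ otherwise. Linear utility in $g$ then describes agents who care only about the announcement. This is more demanding than Riley's criterion, under which the principal acts on the sign of the statistic while agents care about its size.

The state $\omega\in\{A,B\}$ is uniformly distributed. Put $s_A=1$ and $s_B=-1$. Given the state, opinions are independent and equal $a$ with probability $q_\omega(\theta)$, where

$$\ln\frac{q_\omega(\theta)}{1-q_\omega(\theta)}=\theta+s_\omega\epsilon,\qquad \epsilon=\tfrac12\ln\rho>0 .$$

The bias $\theta$ is common knowledge among the agents, so a type is an opinion together with $\theta$. The principal knows $\rho$ and that $|\theta|\le H$. When $|\theta|>\epsilon$, the same opinion commands a majority of a large crowd in both states.

The *power* of a way of playing is $\frac12(\mathrm E[g\mid A]-\mathrm E[g\mid B])$. Power $\gamma$ means that the verdict is correct with probability $\frac12+\frac\gamma2$. The *guaranteed power* $\gamma_g(\theta)$ is the least power over all choices of a rationalizable message profile at each opinion profile. Let

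$$\Gamma_n(H)=\sup_{g\text{ finite}}\ \inf_{|\theta|\le H}\gamma_g(\theta).$$

Two benchmarks are vote counting and Riley's net score statistics. Writing $\bar x$ for the share of opinions $a$, $\bar x_{-i}$ for that share among agents other than $i$, and $p_i$ for her prediction of it, the latter have the form

$$\kappa(\bar x)+\sum_{i:\,x_i=a}\int_0^{p_i}(\bar x_{-i}-u)\xi(u)\,du-\sum_{i:\,x_i=b}\int_0^{1-p_i}(1-\bar x_{-i}-u)\xi(u)\,du .$$

**Proposition 1.** *For every $n$, under honest reporting, a $[-1,1]$-valued function of the vote count has power at most $\epsilon/H$ at some $|\theta|\le H$. For a $[-1,1]$-valued net score statistic, the bound is $9\epsilon/H$.*

The first bound is nearly attained in large crowds by the log-odds of the vote share, divided by $H+\epsilon$ and truncated to $[-1,1]$.

One might hope for full accuracy by asking everyone for $\theta$, say from a finite list. Apply the likelihood ratio test if all answers agree, and toss a coin otherwise. An advance agreement gains camp $a$ only $o(1)$ against this rule. Disagreement caused by its members is at least as likely in state $A$, where it spoils a victory, as in state $B$, where it averts a defeat.

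A whip, however, can order each member to disagree with probability $n^{-1/2}$. It issues the orders independently when the count indicates $B$, and all together when the count indicates $A$. No order is informative, yet the camp averts almost every defeat and keeps almost every victory. The next theorem measures how much accuracy survives such deviations.

**Theorem 3.** *Fix $\rho>1$ and let $c=1+\ln(1+\rho)$. In the model of this section, for every $H>0$,*

$$\liminf_{n\to\infty}\Gamma_n(H)\ge\frac{c}{H+C_\rho},\qquad C_\rho=2(1+\rho)(c+1)+c+2,$$

*and, as $H\to\infty$,*

$$\limsup_{n\to\infty}\Gamma_n(H)\le\frac{c+o(1)}{H}.$$

The mechanism attaining the bound has outcome roughly $(\theta+s_\omega c)/H$, plus a small multiple of the vote share. The first term is a concession to the camp that the bias favors. The second is a bet on the state, as large as the concession can protect.

Both $c$ and $C_\rho$ have finite positive limits as $\rho\downarrow1$. So for fixed $H$ and sufficiently large crowds, the mechanism beats both benchmarks by a factor that is unbounded as signals weaken. In exchange, it uses common knowledge of the bias, which net score statistics do not require.

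## 5 Accuracy under an Unknown Prior

Now let the agents commonly know a prior $p=\Pr(A)\in(0,1)$ that the principal does not know. Power is defined as before. Averaged over priors, a mechanism cannot guarantee more than the increment of a single bounded function of the likelihood.

**Theorem 4.** *For every $n$ and every finite mechanism there is a function $V:(0,1)\to[-1,1]$ with the following property. For any likelihoods $q_B<q_A$, one can choose at each prior $p$ a lottery over rationalizable plays whose power $\gamma(p)$ satisfies*

$$\int_0^1\gamma(p)\,dp=\frac{V(q_A)-V(q_B)}2 .$$

*In particular, guaranteed power is at most $\epsilon/H$ for some $|\theta|\le H$ and some $p$.*

## 6 Conclusion

Among unpaid partisans, virtual rationalizable implementation by finite mechanisms amounts to protection against whips. In the model of Section 4, the best guaranteed power is asymptotically $(1+\ln(1+\rho))/H$. If the prior is also unknown, it is at most $(\ln\rho)/2H$, the level that vote counting approaches.

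The mechanisms constructed here need many rounds of reasoning, so they serve as benchmarks rather than practical surveys. The exact optimum for fixed $H$ remains open. So does the corresponding characterization for independent conjectures.

## Appendix

### A.1 A Construction

The following lemma is used twice. It allows infinitely many types, provided each type of agent $i$ has a *label* in a finite set $T_i$ that determines its sign.

A *questionnaire* is a finite mechanism $Q$ with a finite sequence of deletions that leaves each type one message, which depends only on her label and identifies it. Each deleted message must be worse than a replacement by a fixed positive margin, under all surviving conjectures. Write $Q(t)$ for the outcome when the messages of the labels $t$ are sent.

**Lemma 1.** *Suppose a questionnaire exists, $S:T\to[-1,1]$ and $y$ satisfy (3) with $y_i(t_i,t)=0$, and every type assigns each of her credits a nonpositive expectation. For every $\delta>0$ there is a finite mechanism in which each type has a unique rationalizable message, and the outcome at labels $t$ is $(S(t)+\delta Q(t))/(1+2\delta)$.*

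*Proof.* Put

$$D(z,t)=S(z)-S(t)-\sum_is(t_i)y_i(z_i,t),\qquad C=\max|D|.$$

Then $D(t,t)=0$, and (3) says that $sD(z,t)\le0$ for each $s$-lie. Let $\chi(z,t)=s$ if $z$ is an $s$-lie at $t$, and let $\chi(z,t)=0$ otherwise.

Each agent answers the questionnaire and simultaneously submits $K$ labels $z_i^1,\dots,z_i^K$. Decode the questionnaire answers into a reference profile $t$, treating answers that belong to no label arbitrarily. Let $h^*$ be the first round with $z^{h^*}\ne t$, and set

$$\Psi=\sum_{h>h^*}D(z^h,t)-C\chi(z^{h^*},t),$$

with $\Psi=0$ if there is no such round. The outcome is $(G+\delta Q)/(1+2\delta)$, where

$$G=S(t)+\frac1K\Big[\Psi+\sum_{h,i}s(t_i)\Big(y_i(z_i^h,t)-\frac{\mathbb 1(z_i^h\ne t_i)}K\Big)\Big].$$

Substituting the definition of $D$ gives

$$\Big|G-\frac1K\sum_hS(z^h)\Big|\le\frac{2C+n}K .$$

For large $K$, the outcome therefore lies in $[-1,1]$, and questionnaire answers affect $G$ by less than $\delta$ times the margin. The questionnaire's deletions then go through, and $t$ is the true label profile.

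Suppose all surviving messages are truthful before round $h$. Take an agent of sign $1$ who lies in round $h$; the other sign is symmetric. Correcting this one report never lowers $\Psi$, whatever surviving messages the others send:

- If someone else lies in round $h$, then $h^*$ is unchanged and $\chi$ does not rise.
- If she is the only liar in round $h$ and all later rounds are truthful, $\Psi$ rises by $C$.
- If she is the only liar in round $h$ and the next false round is $z$, then $\Psi$ changes by $C-C\chi(z,t)-D(z,t)$. When $\chi(z,t)=1$, this is nonnegative by (3). Otherwise it is at least $C-D(z,t)\ge0$.

The correction thus raises $G$ by at least $K^{-2}-y_i(z_i^h,t)/K$. This bound does not involve the others' messages, and its expectation is positive. So lies in round $h$ are deleted, and induction completes the proof. ∎

### A.2 Proof of Theorem 1

**1 implies 2.** Let $g$ implement $S$ within $\delta$. Choose $r_i(t_i)\in R_i(t_i)$ for every type, and put $S_\delta(z)=g(r(z))$ for $z\in T$.

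Fix a whip $\mu$ for camp $s$. By (1), it charges only profiles $t\in T^*$. Call a triple $(i,t_i,z_i)$ with $z_i\ne t_i$ and $\lambda_i(t_i,z_i)>0$ an *order*. Suppose a message is assigned to each order. At $(t,z)$, let agents with an order send the assigned message, and let every other agent $j$ send $r_j(t_j)$. Call the resulting profile $m(t,z)$. Choose the assignment to maximize

$$s\sum_{t,z}\mu(t,z)\,g(m(t,z)).$$

Each assigned message is then a best response to the distribution of $(t_{-i},m_{-i})$ conditional on its order. By (1), that distribution is a conjecture of $t_i$. Apply the best-response principle to the sets $R_i(t_i)$ enlarged by the assigned messages. It follows that $m(t,z)$ is rationalizable at $t$, so $|g(m(t,z))-S(t)|\le\delta$.

One feasible assignment gives the order $(i,t_i,z_i)$ the message $r_i(z_i)$. Hence

$$s\sum\mu(t,z)S_\delta(z)\le s\sum\mu(t,z)S(t)+\delta\sum\mu(t,z).$$

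Any limit point of $S_\delta$ as $\delta\to0$ is a whip-proof extension of $S$.

**2 is equivalent to 3.** For each sign, maximize the gain over $\mu\ge0$ and real $\lambda$ subject to (1). The feasible set is a cone, so the value is zero exactly when the dual program is feasible. With multipliers $y_i(z_i,t)$ on (1), the dual constraints are (2) and (3).

**3 implies 1.** By Lemma 1, it suffices to give a questionnaire. By finiteness and nonredundancy, there is an $L$ such that $(\psi_i^0,\dots,\psi_i^L)$ identifies each type. For each $h\le L$, ask agent $i$ for a value $\hat\psi_i^h$ in the finite range of $\psi_i^h$. Let $\mathrm{sc}(\phi,o)=2\phi(o)-\|\phi\|_2^2$ be the quadratic scoring rule, which is strictly proper. Take $Q$ to be a small positive multiple of

$$\sum_i\hat\psi_i^0\Big[1+\sum_{h=1}^L\alpha^h\,\mathrm{sc}\big(\hat\psi_i^h,(\hat\psi_{-i}^0,\dots,\hat\psi_{-i}^{h-1})\big)\Big].$$

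Suppose all answers below level $h$ are truthful. Correcting a false answer at level $h$ gains the agent at least a constant times $\alpha^h$ in expectation on her own term of that level. It changes the other terms by $O(\alpha^{h+1})$. For small $\alpha>0$, this is a questionnaire.

**Exact implementation.** Whips of total weight one form a compact set. Under the stated hypothesis, $(1+2\delta)S-\delta Q$ is therefore whip-proof and $[-1,1]$-valued for small $\delta$. Apply Lemma 1 to it. ∎

### A.3 Proof of Theorem 2

Let $P$ be the prior, so that $T^*$ is its support. A *plan* for a camp gives, at each $t\in T^*$, a joint lottery over its members' messages whose $i$th marginal depends only on $t_i$. Plans form polytopes, and the expected outcome is bilinear when the camps randomize independently. Let $(\sigma,\tau)$ be a saddle point, with camp $a$ maximizing. Write $\bar m(t_i)$ for the marginal lottery of type $t_i$, and put $S(t)=g(\sigma_t,\tau_t)$ on $T^*$.

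Replacing one message of one type by another turns a plan into a plan. Conditioning on that message leaves the type's belief unchanged. So every message used is a best response to a conjecture supported on messages used. By the best-response principle, $S(t)$ is an average of rationalizable outcomes.

It remains to extend $S$. Given $\tau$, camp $a$ solves a linear program in $\sigma$, with the marginals as free variables. Attach multipliers $P(t)\phi_0(t)$ to the constraints on total mass and $P(t)\phi_i(m_i,t)$ to the constraints on marginals. Duality gives

$$g(m,\tau_t)\le\phi_0(t)+\sum_{i:\,s(t_i)=1}\phi_i(m_i,t),\qquad \mathrm E[\phi_i(m_i,t)\mid t_i]=0,$$

with equality in the first relation on the support of $\sigma_t$. Extend $\phi_i$ linearly to lotteries and put

$$y_i(z_i,t)=\phi_i(\bar m(z_i),t)-\phi_i(\bar m(t_i),t).$$

These credits satisfy (2). If camp $a$ uses any lottery with marginals $\bar m(z_i)$, independently of $\tau_t$, the expected outcome is at most $S(t)+\sum_iy_i(z_i,t)$. Define credits for camp $b$ symmetrically.

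Now fix $z\in T$. Condition (3) asks that $S(z)$ respect two families of bounds:

- the upper bound $S(t)+\sum_iy_i(z_i,t)$, for each $t\in T^*$ whose camp $b$ is truthful in $z$;
- the lower bound $S(t')-\sum_iy_i(z_i,t')$, for each $t'\in T^*$ whose camp $a$ is truthful in $z$.

By the previous paragraph, upper bounds are at least $-1$ and lower bounds are at most $1$.

Given such $t$ and $t'$, camp $b$ at $t$ and camp $a$ at $t'$ are disjoint. Let the first play $\tau_t$, the second play $\sigma_{t'}$, and every remaining agent play $\bar m(z_i)$, all independently. The expected outcome lies between the two bounds. So every upper bound is at least every lower bound, and we can choose $S(z)\in[-1,1]$ between them.

For $z\in T^*$, taking $t=t'=z$ shows that this choice is the original value. At profiles outside $T^*$, give every lie the credit $2$. Then (2) and (3) hold. Summing (3) against a whip and using (1) and (2) shows that $S$ is whip-proof. ∎

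### A.4 Proof of Proposition 1

Choose $\lfloor H/\epsilon\rfloor+1$ biases in $[-H,H]$, spaced $2\epsilon$ apart. Their intervals $[q_B,q_A]$ are adjacent. For a function of the count, the powers at these biases telescope to at most $1$, which gives the first bound.

For a net score statistic, letting the integrals vanish shows that $|\kappa|\le1$. Fix the two honest predictions for a given bias, and draw opinions independently with probability $q$. The expected signed sum of the integrals is a polynomial in $q$ of degree at most two, bounded by $2$ in absolute value on $[0,1]$. By Markov's inequality for polynomials, its derivative is at most $16$ there. It therefore adds at most $8(q_A-q_B)$ to the power. The powers sum to at most $1+8$. ∎

### A.5 Proof of Theorem 3: Upper Bound

Write $\ell=\ln(1+\rho)$, so $c=\ell+1$ and $\ell>2\epsilon$. For $0<q'\le q<1$, the odds ratio $u=\frac{q'(1-q)}{q(1-q')}\le1$ satisfies

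$$\frac{q-q'}q=(1-q')(1-u),\qquad\frac{q-q'}{1-q'}=q(1-u).\tag{4}$$

**Reduction to counts.** Fix an integer $\nu\ge1$. Put $d=\ell/\nu$ and $\Theta=d\mathbb Z\cap[-H,H]$. Take a sequence of mechanisms whose worst-case powers tend to $\gamma=\limsup_n\Gamma_n(H)$.

Drawing $\theta$ uniformly from $\Theta$ gives a finite type space with a common prior. Theorem 2 and its proof give, for each mechanism, a statistic with credits whose power at each $\theta\in\Theta$ is at least the guaranteed power. Averaging over permutations of the agents makes the statistic and credits anonymous.

At bias $\theta$ and a count of $k$ opinions $a$, write $S^\theta_k$ for the statistic. Write $y^\theta_{a,k}(z)$ and $y^\theta_{b,k}(z)$ for the credit of a member of each camp who reports the type $z$. Define

$$U_k^\theta(z)=S_k^\theta+k\,y_{a,k}^\theta(z),\qquad L_k^\theta(z)=S_k^\theta-(n-k)\,y_{b,k}^\theta(z),$$

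where an empty camp contributes zero. Applying (3) when a whole camp reports $z$ gives $U\ge-1$ and $L\le1$.

An agent's belief about $k$ is proportional to $k\Pr(k)$ if she holds $a$, and to $(n-k)\Pr(k)$ if she holds $b$. So by (2), both $U_k^\theta(z)$ and $L_k^\theta(z)$ have mean $v(\theta):=\mathrm E S_k^\theta$ for every $z$. Denote their means conditional on the state by $U_\omega^\theta(z)\in[-1,3]$ and $L_\omega^\theta(z)\in[-3,1]$.

For $0<k'\le k<n$, consider a profile with $k'$ reports $(a,\theta')$, $n-k$ reports $(b,\theta)$ and $k-k'$ reports $z$. Camp $a$ can produce it at $(\theta,k)$, and camp $b$ can produce it at $(\theta',k')$. Thus (3) implies

$$\frac{k'}kU_k^\theta(a,\theta')+\frac{k-k'}kU_k^\theta(z)\ \ge\ \frac{n-k}{n-k'}L_{k'}^{\theta'}(b,\theta)+\frac{k-k'}{n-k'}L_{k'}^{\theta'}(z).\tag{5}$$

**The large-population limit.** Pass to a subsequence on which all the conditional means converge, and keep the same notation for their limits. Suppose $q'=q_{\omega'}(\theta')<q=q_\omega(\theta)$, and draw $k\sim\mathrm{Bin}(n,q)$ and $k'\sim\mathrm{Bin}(n,q')$.

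Inequality (5) says that a weighted sum of the nonnegative quantities $1+U$ and $1-L$ is at least $2$. With probability tending to one, it applies and its weights are within $o(1)$ of their limits. Since the quantities are nonnegative with bounded means, taking expectations yields

$$\frac{q'}qU_\omega^\theta(a,\theta')+\frac{q-q'}qU_\omega^\theta(z)\ \ge\ \frac{1-q}{1-q'}L_{\omega'}^{\theta'}(b,\theta)+\frac{q-q'}{1-q'}L_{\omega'}^{\theta'}(z).\tag{6}$$

By (4) and the bounds on the conditional means,

$$u\,U_\omega^\theta(a,\theta')+(1-u)\,U_\omega^\theta(z)\ge L_{\omega'}^{\theta'}(b,\theta)-8q .\tag{7}$$

Here $q=O(e^\theta)$. Implied constants below depend only on $\rho$ and $d$.

**Two deviations.** Let $\theta$ and $\theta-\ell$ lie in $\Theta$. Put $f=U_B^\theta(a,\theta)$, the honest mean in state $B$, so that $\gamma\le v(\theta)-f$. Put $X=U_B^\theta(a,\theta-\ell)-f$.

First apply (7) with $\theta'=\theta-\ell$, $\omega=B$ and $z=(a,\theta)$. The two choices of $\omega'$ give $u=\rho/(1+\rho)$ and $u=1/(1+\rho)$. Averaging gives

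$$f+X/2\ge v(\theta-\ell)-O(e^\theta).$$

Next apply (7) with $\theta'=\theta-d$ and $\omega'=\omega$, so that $u=e^{-d}$. Use $z=(a,\theta-\ell)$ in state $A$ and $z=(a,\theta)$ in state $B$. Since $U_A^\theta(a,\theta-\ell)+f=2v(\theta)-X$, averaging gives

$$v(\theta)-(1-e^{-d})X/2\ge v(\theta-d)-O(e^\theta).$$

Eliminating $X$,

$$\gamma\le v(\theta)-v(\theta-\ell)+\frac{v(\theta)-v(\theta-d)}{1-e^{-d}}+O(e^\theta).\tag{8}$$

**Summation.** Exchanging the camps shows that (8) also holds for the function $\theta\mapsto-v(-\theta)$. Let $W_j=v(jd)-v(-jd)\le2$. Adding the two inequalities at $\theta=-jd$ gives

$$2\gamma\le W_{j+\nu}-W_j+\frac{W_{j+1}-W_j}{1-e^{-d}}+O(e^{-jd}).$$

We also have $W_j\ge-O(e^{-jd})$. To see this, apply (6) with $\theta=jd$, $\theta'=-jd$, $\omega'=\omega$ and $z=(a,\theta')$, and average over $\omega$.

Sum over $\sqrt H\le j\le H/d-\nu$. The sums telescope, and as $H\to\infty$,

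$$(1-o(1))\frac{2H}d\,\gamma\le(2+o(1))\Big(\nu+\frac1{1-e^{-d}}\Big).$$

Hence $\limsup_H H\gamma\le\ell+d/(1-e^{-d})$. Letting $\nu\to\infty$ gives $\ell+1=c$. ∎

### A.6 Proof of Theorem 3: Lower Bound

We construct values $U$ and $L$ satisfying (5), turn them into a statistic with credits, and apply Lemma 1.

**Cells.** Fix $0<\eta\le1$, an integer $J\ge2$, and $0<w\le\eta\min\{1,\epsilon\}/10$. Take one of the $J$ grids $w(\mathbb Z+h/J)$, $h=1,\dots,J$. Delete the open interval of radius $w/(4J)$ around each grid point. The remaining closed intervals that meet $[-H,H]$ are the *cells*. The *core* of a cell consists of its points at distance at least $w/(2J)$ from the grid. Until the last step, the true bias lies in a core, and an agent's label is her opinion together with the cell.

A cell is *low* if it meets $(-\infty,0]$, and *high* otherwise. The anchor $\theta_j$ of cell $j$ is its right endpoint if it is low, and its left endpoint if it is high. A count $k$ is *typical* for $j$ if $k/n=q_\omega(\vartheta)$ for some $\omega$ and some $\vartheta\in j$. Since $w<2\epsilon$, the pair $(\omega,\vartheta)$ is then unique.

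**Stakes.** At a typical $(j,k)$, each report receives a stake. The truthful report has stake $\beta_0=c-|\vartheta-\theta_j|$. Any report of a false opinion has stake $\ell$.

For an ordered pair of distinct cells $(j,j')$, let $\beta$ be the stake when label $(a,j)$ reports $(a,j')$. Let $\beta'$ be the stake when label $(b,j')$ reports $(b,j)$. Define them as follows.

- (a) If $j$ is high and $j'$ is low, set $\beta=\beta'=0$.
- (b) Otherwise, if $\theta_j-\theta_{j'}<2\epsilon-2w$, set $\beta=\beta'=\ell$.
- (c) In the remaining case, the cells are both low or both high. Put
$$r=\min\{e^{\theta_{j'}-\theta_j},1/\rho\},\qquad X=\min\Big\{2,\frac{2(\ell+r)}{r(1+\rho)}\Big\}.$$
For low cells, set $\beta=c-X$ and $\beta'=r(\rho-1)X/2$. For high cells, interchange these two values.

All stakes lie in $[-1,c]$. Those of camp $a$ in low cells, and of camp $b$ in high cells, lie in $[\ell-1,\ell+1]$.

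Put $C=2(1+\rho)(c+1)$ and

$$F_{j,k}(\beta)=(1+\eta)\vartheta+Ck/n+s_\omega\beta .$$

For a report $z$ by camp $a$, let $U_k^j(z)$ be $F_{j,k}$ at its stake, minus $\zeta$ if the report is false. For a report by camp $b$, let $L_k^j(z)$ be $F_{j,k}$ at its stake, plus $\zeta$ if it is false. The constant $\zeta\in(0,1]$ is chosen below. All these values lie in $[-N,N]$, where

$$N=(1+\eta)(H+1)+C+c+1.$$

**Verification of (5).** We show that (5) holds, with cells in place of biases, for all typical $(j,k)$ and $(j',k')$ with $k'\le k$ and all labels $z$.

Let these counts correspond to $(\omega,\vartheta)$ and $(\omega',\vartheta')$. Write $q=k/n$, $q'=k'/n$ and $D=\vartheta-\vartheta'$. The odds ratio is

$$u=e^{-D}\rho^{(s_{\omega'}-s_\omega)/2}\le1 .$$

If $j=j'$, let $\beta$ and $\beta'$ denote the two truthful stakes. The $\zeta$ terms cost at most $2\zeta$ in (5). If $j=j'$, they cost at most $2\zeta(1-u)$, by (4). We now bound the left side of (5) minus the right side, omitting these terms.

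In case (a), both $q$ and $1-q'$ are at least $1/(1+\rho)$. The term $C(q-q')$ then covers the effect of the stakes of $z$ on both sides. The difference is at least $(1+\eta)D$, and $D$ is at least the gap between cells.

Reflecting the biases and exchanging the camps turns a pair of high cells into a pair of low cells and preserves the rules above. So it remains to treat $j$ low. Then $1-q'\ge1-q\ge1/(1+\rho)$, and $C(q-q')$ covers the effect of $z$ on the right side. On the left side, $z$ has weight at most $1-u$ and a stake in $[\ell-1,\ell+1]$. The difference is therefore at least

$$\Delta=(1+\eta)D+s_\omega\beta-s_{\omega'}\beta'-(1-u)Y,\qquad Y=1+s_\omega(\beta-\ell)\in[0,2].$$

*Equal cells.* If $\omega=\omega'$, then $\beta-\beta'=D\ge1-u$. In state $A$, this gives $\Delta\ge\eta(1-u)$. In state $B$, we have $Y\le w$, so $\Delta\ge(\eta-w)(1-u)$. If $(\omega,\omega')=(A,B)$, then $\Delta\ge2\ell-4w>0$. The pair $(B,A)$ is excluded by $u\le1$.

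*Case (b).* Here $Y=1$ and $D<2\epsilon$, which again excludes $(B,A)$. If $\omega=\omega'$, then $\Delta\ge\eta D$, and $D$ is at least the gap between cells. For $(A,B)$, we have $0\le1-u\le D+2\epsilon$, so

$$\Delta\ge\eta D+2\ell-2\epsilon\ge2\ell-4\epsilon>0 .$$

*Case (c).* Put $u_0=r\rho^{(s_{\omega'}-s_\omega)/2}\le1$ and

$$\Delta_0=\ln(1/r)+s_\omega\beta-s_{\omega'}\beta'-(1-u_0)Y .$$

We have $|D-\ln(1/r)|\le4w$, and hence $|u-u_0|\le4w$. Also $\eta D\ge2\eta\epsilon-4w\ge16w$. Therefore $\Delta\ge\Delta_0+4w$.

For $\omega=B$ and either $\omega'$, substitution gives

$$\Delta_0=\ln(1/r)-1-\ell+\min\{r(1+\rho),\ \ell+r\}\ge0,$$

by the inequality $\ln x\le x-1$ at $x=r(1+\rho)$ and at $x=r$.

For $\omega=A$, we have $u_0\le r$, and $\Delta_0$ exceeds the value just computed by $2\ell+u_0\big(2-(1+\rho)X\big)$. This is affine in $u_0$ and positive at $0$. It is nonnegative at $r$ by the definition of $X$. So $\Delta_0\ge0$ again.

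In every case, a small enough $\zeta$, independent of $n$, makes (5) hold.

**The statistic.** Call a label profile typical if all agents have the same cell $j$ and its count $k$ is typical for $j$. Fix a report profile $z$. Each typical profile whose camp $b$ is truthful in $z$ supplies an upper bound: the average of $U_k^j(z_i)$ over its camp $a$. Each typical profile whose camp $a$ is truthful in $z$ supplies a lower bound: the average of $L_k^j(z_i)$ over its camp $b$.

Compare an upper bound from $(j,k)$ with a lower bound from $(j',k')$. The two truthful camps are disjoint, so $k'\le k$. Averaging (5) over the reports of the remaining $k-k'$ agents shows that the upper bound is at least the lower one. If $k=k'$, (5) applies directly.

Choose $\tilde S(z)\in[-N,N]$ between all the bounds. At a typical profile $t$, this forces $\tilde S(t)=F_{j,k}(\beta_0)$. There, give members of camps $a$ and $b$ the respective credits

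$$\frac{U_k^j(z_i)-\tilde S(t)}k\qquad\text{and}\qquad\frac{\tilde S(t)-L_k^j(z_i)}{n-k}.$$

At other profiles, give every lie the credit $2N$. Then (3) holds for $\tilde S$.

Let $\theta$ lie in the core of $j$. Except with probability exponentially small in $n$, the count is typical for $j$ and identifies the true state. Also $\vartheta\to\theta$ in probability. Both statements are uniform over the cores.

For an agent holding $a$, the expected credit of a lie with stake $\beta$ has the sign of $\mathrm E[ky]$. Because the states are equally likely,

$$\mathrm E[ky]\longrightarrow\tfrac12\sum_\omega s_\omega\big(\beta-c+|\theta-\theta_j|\big)-\zeta=-\zeta .$$

The same argument applies to camp $b$. So all lies have negative expected credit for large $n$. Moreover, the power of $\tilde S/N$ is at least $(c-w)/N-o(1)$.

**The questionnaire.** Ask each agent for a sign $\hat s_i$ and a cell $\hat\jmath_i$, and let

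$$Q=\frac1{2n}\sum_i\hat s_i\Big(1+\frac1n\mathbb 1(\text{the stated count is typical for }\hat\jmath_i)\Big).$$

False signs are strictly dominated. Once signs are truthful, the indicator for the true cell has expectation $1-o(1)$.

For any other cell, the indicator has expectation $o(1)$ in at least one state, uniformly over the cores. This is because that cell is separated from $\theta$ and cannot be close to both $\theta+2\epsilon$ and $\theta-2\epsilon$. Each state has posterior probability at least $1/(1+\rho)$. Thus $Q$ is a questionnaire for large $n$, and Lemma 1 implements $\tilde S/N$ on the cores to any precision.

**All biases.** Run the $J$ mechanisms for the $J$ grids with separate messages, and average their outcomes. Payoffs are additive, so each component of a rationalizable message is rationalizable in its own mechanism. Every $\theta\in[-H,H]$ lies in a core for all but at most one grid. Hence

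$$\liminf_n\Gamma_n(H)\ge\Big(1-\frac1J\Big)\frac{c-w}N-\frac1J .$$

Let $J\to\infty$, then $w\to0$, then $\eta\to0$. ∎

### A.7 Proof of Theorem 4

Consider a zero-sum matrix game between the camps. Camp $a$ chooses the message each agent sends when she holds $a$, and camp $b$ does likewise. Let $G_q$ be the matrix of expected outcomes when opinions are independent with probability $q$. Let $V(q)$ be its value, and let $v(p)$ be the value of $pG_{q_A}+(1-p)G_{q_B}$.

At a mixed saddle point of the latter game, every pure strategy in use is optimal against the other camp's mixture. In particular, it cannot be improved by changing one agent's message. By the best-response principle, all messages in use are rationalizable at prior $p$.

Mills (1956) proves that the right derivative at $0$ of the value of a matrix game $G+xG'$ is $\max_\sigma\min_\tau\sigma^{\mathsf T}G'\tau$, where $\sigma$ and $\tau$ range over the optimal mixed strategies of $G$. Take $G'=G_{q_A}-G_{q_B}$. Then, at each $p$, some saddle point has power equal to half the right derivative of $v$. Since $v$ is Lipschitz, these powers integrate to

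$$\frac{v(1)-v(0)}2=\frac{V(q_A)-V(q_B)}2 .$$

The last claim follows by telescoping over the biases used in A.4. ∎

## Bibliography

Abreu, D. and Matsushima, H. 1992a. Virtual implementation in iteratively undominated strategies: Complete information. *Econometrica 60,* 5, 993–1008.

Abreu, D. and Matsushima, H. 1992b. Virtual implementation in iteratively undominated strategies: Incomplete information. Manuscript.

Auletta, V., Ferraioli, D., Rai, A., Scarpa, G., and Winter, A. 2016. Belief-invariant and quantum equilibria in games of incomplete information. arXiv:1605.07896.

Bergemann, D. and Morris, S. 2009. Robust virtual implementation. *Theoretical Economics 4,* 1, 45–88.

Dekel, E., Fudenberg, D., and Morris, S. 2007. Interim correlated rationalizability. *Theoretical Economics 2,* 1, 15–40.

Deng, X., Tao, B., and Wang, Y. 2024. Aggregation of antagonistic contingent preferences: When is it possible? arXiv:2410.08127.

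Forges, F. 2006. Correlated equilibrium in games with incomplete information revisited. *Theory and Decision 61,* 4, 329–344.

Liu, Q. 2015. Correlation and common priors in games with incomplete information. *Journal of Economic Theory 157,* 49–75.

Mills, H. D. 1956. Marginal values of matrix games and linear programs. In *Linear Inequalities and Related Systems*, H. W. Kuhn and A. W. Tucker, Eds. Princeton University Press, 183–193.

Prelec, D. 2004. A Bayesian truth serum for subjective data. *Science 306,* 462–466.

Prelec, D., Seung, H. S., and McCoy, J. 2017. A solution to the single-question crowd wisdom problem. *Nature 541,* 532–535.

Riley, B. n.d. Incentive-compatible inference from subjective opinions without common belief systems. Manuscript, University of Illinois at Urbana-Champaign.

Schoenebeck, G. and Tao, B. 2021. Wisdom of the crowd voting: Truthful aggregation of voter information and preferences. In *Advances in Neural Information Processing Systems 34*. arXiv:2108.03749.
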